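# Implicit Bias of Mini-batch Adam on Deep Diagonal Networks: The $\ell_{1+1/L}$ Law

Claude

*Autonomous unpublished manuscript*

## Abstract

For linear classifiers, full-batch Adam maximizes the $\ell_\infty$-margin, while Adam with one sample per step can maximize the $\ell_2$-margin, as SGD does. This suggests that small batches make Adam behave like SGD. We show that the agreement ends with the second layer. On a diagonal linear network of any depth $L$ and any separable dataset with $\pm1$ features, per-sample Adam converges in direction to the global $\ell_{1+1/L}$-max-margin classifier. The theorem concerns the discrete stochastic algorithm with any momentum parameters $\beta_1^2<\beta_2$. It holds with high probability for small, polynomially decaying learning rates, and assumes convergence of neither the loss nor the direction. For high-dimensional Gaussian data and $\beta_2$ near $1$, we obtain a closed form for every batch size below the sample size, which interpolates between the $\ell_{1+1/L}$ and $\ell_\infty$ solutions. Finally, the law determines sample complexity. At logarithmic depth, per-sample Adam learns a one-coordinate target in dimension $d$ from $O(\log d)$ samples. Gradient flow on the same network needs $d^{\Omega(1)}$ samples, and the $\ell_\infty$-max-margin classifier needs $\Omega(d)$.

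## 1 Introduction

An over-parameterized model can fit its training data in many ways, and the optimizer decides which fit is returned. This preference, called *implicit bias*, is best understood for separable classification, where the weights diverge and only their direction matters. For a linear model, gradient descent (GD) and SGD select the $\ell_2$-max-margin direction (Soudry et al., 2018; Nacson et al., 2019).

Depth changes the selection. The standard model for studying this effect is the diagonal network, whose predictor is an entrywise product of $L$ trained vectors. On this model, GD approaches stationary points of the $\ell_{2/L}$-margin problem, which is nonconvex for $L\ge3$ (Gunasekar et al., 2018).

For Adam (Kingma and Ba, 2015), the batch size matters as well. On a linear model, full-batch Adam maximizes the $\ell_\infty$-margin (Zhang et al., 2024). Baek, Song, and Yun (2026) discovered that per-sample Adam behaves differently. On scaled $\pm1$ data, they proved convergence to the $\ell_2$-max-margin direction, provided the loss vanishes. On general data, they described the limit of a proxy algorithm, provided the limit exists. They proposed this as a reason why Adam and SGD perform similarly at small batch sizes, and asked what happens beyond linear models.

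> *Which classifier does small-batch Adam select when the model is deep?*

We find a third geometry, different from those of GD and of full-batch Adam.

| | Linear model | Diagonal network of depth $L$ |
|---|---|---|
| GD | $\ell_2$ | stationary point for $\ell_{2/L}$ |
| Adam, full or nearly full batch | $\ell_\infty$ | $\ell_\infty$ (Gaussian data, Corollary 4.3) |
| Adam, one sample, $\pm1$ features | $\ell_2$ | **global optimum for $\ell_{1+1/L}$** (Theorem 3.2) |

The paper makes four contributions.

- We reduce stochastic Adam on a deep diagonal network to a memoryless recursion for one vector, with an error that stays small for all time (Section 2).
- We prove the $\ell_{1+1/L}$ law on every separable dataset with scaled $\pm1$ features, from almost every initialization. To our knowledge, this is the first max-margin theorem for stochastic Adam without a stability constant on a deep model (Section 3).
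- On high-dimensional Gaussian data, we give the joint effect of depth and batch size in closed form (Section 4).
- We show that the sample complexity of per-sample Adam for targets with an $\ell_1$-margin scales as $d^{2/(L+1)}$. This yields an exponential advantage over gradient flow on the same network (Section 5).

## 2 How Can We Approximate Adam on a Deep Network?

**Notation.** The $k$-th entry of $v$ is $v[k]$, the entrywise product is $\odot$, and $\Delta^{N-1}$ is the probability simplex. We write $x^{\langle\lambda\rangle}=\operatorname{sign}(x)|x|^\lambda$, applied entrywise to vectors.

**Problem Settings.** Given $N$ samples $(x_i,y_i)\in\mathbb R^d\times\{\pm1\}$, put $z_i=y_ix_i$. Let $Z_k=(z_1[k],\dots,z_N[k])$ be the $k$-th feature column. The network and its loss are
$$w=u_1\odot\cdots\odot u_L,\qquad \mathcal L=\frac1N\sum_{i=1}^N\ell(\langle w,z_i\rangle),$$
where $\ell(x)=e^{-x}$ or $\ell(x)=\log(1+e^{-x})$. The *dual weights* $c_t\in\Delta^{N-1}$ at time $t$ are given by $c_t[i]\propto|\ell'(\langle w_t,z_i\rangle)|$. A max-margin classifier for a norm is a maximizer of $\min_i\langle w,z_i\rangle$ over its unit ball.

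**Algorithm.** The batches $B_t$ are independent, uniformly random $b$-subsets of the samples. Let $\mathbf g_t$ be the gradient of the average loss on $B_t$ with respect to $\theta=(u_1,\dots,u_L)$. Starting from $\mathbf m_{-1}=\mathbf v_{-1}=0$, Adam sets
$$\mathbf m_t=\beta_1\mathbf m_{t-1}+(1-\beta_1)\mathbf g_t,\quad \mathbf v_t=\beta_2\mathbf v_{t-1}+(1-\beta_2)\mathbf g_t^2,\quad \theta_{t+1}=\theta_t-\eta_t\frac{\mathbf m_t}{\sqrt{\mathbf v_t}},$$
with $0/0=0$. As in Zhang et al. (2024) and Baek et al. (2026), there is no stability constant. We write $\tau_t=\sum_{j<t}\eta_j$.

**Assumption 2.1 (Nonzero entries).** Every $z_i[k]$ is nonzero.

**Assumption 2.2 (Generic initialization).** For each $k$, exactly one layer attains $\min_l|u_{l,0}[k]|$.

**Assumption 2.3 (Hyperparameters).** We have $\beta_1\ge0$, $\beta_1^2<\beta_2<1$, and $\eta_t=\eta(t+2)^{-a}$ with $1-\frac1{4L+8}<a\le1$. Either $b=1$, or $b<N$ and $\beta_2\ge\beta^*(N)$, where $\beta^*(N)<1$ is defined in Appendix A.

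Assumption 2.2 holds for almost every initialization. Some such condition is necessary: if $L=2$ and $u_1=-u_2$ initially, then $w_t\le0$ forever.

Within one coordinate, permuting the layers or negating two of them preserves $w$ and commutes with Adam. We may therefore assume that $u_{l,0}>|u_{1,0}|$ entrywise for all $l\ge2$. We write $s=u_1$ and call the other layers *gates*. Finally, put
$$\pi_l=\prod_{l'\ne l}u_{l'},\qquad \omega=\sum_l|\pi_l|.$$

**The Mean Update.** For a sequence $\xi=(\xi_0,\xi_1,\dots)$ of negative gradients, listed from newest to oldest, Adam's update is
$$\mathcal U(\xi)=\frac{(1-\beta_1)\sum_j\beta_1^j\xi_j}{\|\xi\|_\beta},\qquad \|\xi\|_\beta^2=(1-\beta_2)\sum_j\beta_2^j\xi_j^2.$$
Extend the independent batches to negative times. For $h\in\mathbb R^N\setminus\{0\}$, let $h(B)=\frac1b\sum_{i\in B}h[i]$ and
$$X_t(h)=\mathcal U\big(h(B_t),h(B_{t-1}),\dots\big),\qquad F_\beta(h)=\mathbb E X_t(h).$$
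Thus $F_\beta(h)$ is the mean update of a parameter whose negative per-sample gradients are frozen at $h$. It is a version of the Adam vector field of Dereich and Jentzen (2024).

**Proposition 2.4.** *Under Assumptions 2.1–2.3, there is a constant $C$, independent of $\eta$, with the following property. For every $\delta\in(0,1/C]$, with probability at least $1-C\eta/\delta$, for all $t$, all $k$, and all $l\ge2$:*

*(a) the gap $u_{l,t}[k]-|s_t[k]|$ is within $\delta$ of its initial value;*

*(b) $\big|s_t[k]-s_0[k]-\sum_{j<t}\eta_jF_\beta(c_j\odot Z_k)\big|\le\delta$;*

*(c) $\big|w_t[k]-w_0[k]-\sum_{j<t}\eta_j\,\omega_j[k]\,F_\beta(c_j\odot Z_k)\big|\le\delta$.*

The gradient of layer $l$ carries the factor $\pi_l$, and Adam's normalization cancels its magnitude. Hence $s$ moves as the weight vector of a linear model would, given the dual weights. The gates follow $|s|$, so $w$ equals $s^{\langle L\rangle}$ to leading order.

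**The Role of Zero Crossings.** The cancellation fails when $s[k]$ is within a few steps of zero, because the gradients stored by the gates then have very different scales. Each such step can change the gap by order $\eta_t$, and $\sum_t\eta_t=\infty$. We show that sampling noise keeps the total effect of these visits finite, using a discrete local-time estimate. The proof is in Appendix A.

## 3 Structured Data: The $\ell_{1+1/L}$ Law

**Definition 3.1.** A dataset is *scaled sign data* if $|z_i[k]|=\nu_i\sigma_k$ for some positive sample scales $\nu_i$ and feature scales $\sigma_k$.

The sign pattern is arbitrary. The class contains every dataset described by $\pm1$-valued features, such as decision stumps or parities. The case $\sigma_k\equiv1$ is the Scaled Rademacher data of Baek et al. (2026).

**Theorem 3.2.** *Consider Adam with $b=1$ on linearly separable scaled sign data, under Assumptions 2.2 and 2.3. Let $\hat w$ be the unique solution of*
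$$\min_w\ \sum_k\sigma_k|w[k]|^{1+1/L}\quad\text{subject to}\quad\langle w,z_i\rangle\ge1\ \text{ for all }i.$$
*There is a constant $C$, independent of $\eta$, such that with probability at least $1-C\eta$,*
$$\mathcal L(\theta_t)\to0\qquad\text{and}\qquad\frac{w_t}{\|w_t\|_2}\to\frac{\hat w}{\|\hat w\|_2}.$$
*In particular, when $\sigma_k\equiv1$, the limit is the $\ell_{1+1/L}$-max-margin direction.*

The exponent has a short explanation. With $\pm1$ features and one sample per step, all coordinates share one second moment once the factor $\pi_l$ has cancelled. So $s_t$ is essentially a nonnegative combination $\sum_i\lambda_iz_i$, dominated by the support vectors. The predictor is then $(\sum_i\lambda_iz_i)^{\langle L\rangle}$, which is the optimality condition for the $\ell_{1+1/L}$-margin. Appendix B gives the proof.

The exponents $1+1/L$ of Adam and $2/L$ of GD agree only at $L=1$. At every depth, Adam's margin problem is strictly convex, even though the training loss is not convex. Its solution depends on neither the initialization nor the momentum parameters.

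## 4 Generalization: Gaussian Data and Larger Batches

**General Features.** Outside scaled sign data, the mean update depends on the momentum parameters. It has a simple limit as $\beta_2\to1$. For $h\in\mathbb R^N$, let $\bar h$ be the mean of its entries and $\hat\sigma^2(h)=\frac1{N-1}\sum_i(h[i]-\bar h)^2$.

**Proposition 4.1.** *Fix $\beta_1$ and $b<N$. As $\beta_2\to1$, uniformly in $h\ne0$,*
$$F_\beta(h)\to F(h):=\frac{\bar h}{\sqrt{\bar h^2+(1/b-1/N)\,\hat\sigma^2(h)}}.$$

Whenever $c_t\to c$, Proposition 2.4 gives $w_t[k]/\tau_t^L\to F_\beta(c\odot Z_k)^{\langle L\rangle}$. For $b=1$ and with $F$ in place of $F_\beta$, this limit satisfies
$$\|c\odot Z_k\|_2\,w[k]^{\langle1/L\rangle}\propto\sum_ic[i]z_i[k].$$
This is the stationarity condition of a weighted $\ell_{1+1/L}$-margin problem. At $L=1$ it is the fixed-point equation of Baek et al. (2026). For Gaussian data, we can locate the dual weights without assuming that they converge.

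**Theorem 4.2.** *Fix $L$, $N\ge\max\{L,2\}$, $1\le b<N$, $\beta_1\in[0,1)$, and $\varepsilon>0$. There are $\beta_2^0<1$ and $d_0$ such that the following holds for $d\ge d_0$, with probability at least $1-\varepsilon$ over data with independent standard Gaussian entries.*

*Let $T_k=\sqrt N\,\bar Z_k/\hat\sigma(Z_k)$ be the $t$-statistic of feature $k$, and set*
$$w^\star[k]=\left(\frac{T_k}{\sqrt{T_k^2+N/b-1}}\right)^{\langle L\rangle}.$$
*Run Adam with any $\beta_2\in[\beta_2^0,1)$ and the schedule of Assumption 2.3, from $u_1=0$ and $u_2=\dots=u_L=\mathbf 1$. Then, with probability at least $1-C\eta$, where $C$ is independent of $\eta$,*
$$\limsup_{t\to\infty}\big\|w_t/\tau_t^L-w^\star\big\|_\infty\le\varepsilon.$$

The two parameters play separate roles. The number of steps per epoch, $N/b$, sets the level at which the $t$-statistic saturates. The depth sets the power applied afterwards.

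**Corollary 4.3.** *Let $d\to\infty$ and then $N\to\infty$, with $L$ fixed. If $b/N\to0$, the cosine similarity between $w^\star$ and the $\ell_{1+1/L}$-max-margin classifier tends to $1$. If $b/N\to1$, its cosine similarity with any $\ell_\infty$-max-margin classifier tends to $1$.*

In this regime, the $\ell_{1+1/L}$ law requires neither binary features nor a batch size of one. It holds whenever the batch is a small fraction of the dataset. The proofs are in Appendix C.

## 5 Depth Can Make Per-sample Adam Exponentially More Sample-efficient

Now draw the samples independently from a distribution on $\{\pm1\}^d\times\{\pm1\}$, and let $\operatorname{err}(w)=\Pr(y\langle w,x\rangle\le0)$. We say the distribution has *$\ell_1$-margin $\gamma$* if some $w^\circ$ with $\|w^\circ\|_1\le1$ satisfies $y\langle w^\circ,x\rangle\ge\gamma$ almost surely. For example, a majority vote of $k$ features, with $k$ odd, has $\gamma=1/k$.

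In this section, statements about Adam refer to the event of Theorem 3.2, and all constants are absolute.

**Theorem 5.1.** *Let $w_t$ be the iterates of per-sample Adam at depth $L$.*

*(a) For every distribution with $\ell_1$-margin $\gamma$, with probability at least $1-\delta$ over the sample,*
$$\limsup_t\operatorname{err}(w_t)\le\frac{2\sqrt L\,d^{1/(L+1)}}{\gamma\sqrt N}+\sqrt{\frac{\log(1/\delta)}{2N}}.$$

*(b) If $N\le d^{2/(L+1)}/C$, there is a distribution with $\ell_1$-margin $1$ for which $\liminf_t\operatorname{err}(w_t)\ge1/8$ with probability at least $1/2$ over the sample.*

For constant margin and accuracy, the worst-case sample complexity is therefore $d^{2/(L+1)}$, up to a factor $O(L)$. At logarithmic depth, this separates per-sample Adam from the other biases in the table of Section 1.

**Theorem 5.2.** *There are constants $c_0,C>0$ with the following property. Let $x$ be uniform on $\{\pm1\}^d$ and $y=x[1]$. Take $L=\lfloor c_0\log d\rfloor$ and independent standard Gaussian initial parameters. Each statement below holds with probability $1-o(1)$ as $d\to\infty$.*

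*(a) If $N\ge C\varepsilon^{-2}\log d$, per-sample Adam has $\limsup_t\operatorname{err}(w_t)\le\varepsilon$.*

*(b) If $N\le2^L=d^{\Omega(1)}$, gradient flow drives the loss to zero but has $\liminf_t\operatorname{err}(w_t)\ge1/8$.*

*(c) If $N\le d/C$, every $\ell_r$-max-margin classifier with $2\le r\le\infty$ has error at least $1/8$.*

Gradient flow fails because a few coordinates start with large products of weights, and they fit the data before the relevant coordinate can grow. Adam's normalization removes this head start. The comparison is for a fixed deep architecture. At depth two, gradient flow has an $\ell_1$ bias and is also sample-efficient. The proofs are in Appendix D.

## 6 Related Work

**Implicit Bias of Adam.** Our starting point is Baek et al. (2026). Kim et al. (2026) extend their proxy characterization to multiclass linear models and general batch sizes. J. Li et al. (2026) study mini-batch steepest descent, also for linear models. For smooth homogeneous networks, Gronich and Vardi (2026) show that limiting directions of full-batch Adam are KKT points of the $\ell_\infty$-margin problem in parameter space. With a positive stability constant, the eventual geometry is instead Euclidean (Wang et al., 2021).

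Batch size is also known to affect Adam's generalization in two-layer convolutional networks with weight decay (Tang et al., 2025), and its implicit sharpness penalty (Cattaneo and Shigida, 2026). The form of $F$ in Proposition 4.1 is the variance-adaptation factor of Balles and Hennig (2018).

**Diagonal Networks and Mirror Descent.** Gunasekar et al. (2018) and Yun et al. (2021) analyze GD and gradient flow on diagonal networks. Jacobs et al. (2026) describe deterministic steepest flows on these networks as mirror flows. The gap in Proposition 2.4(a) is exactly conserved by the sign flow, and our task is to control it under momentum and noise. X. Li et al. (2025) study Adam on diagonal networks in regression with label noise, where the bias comes from slow motion along a manifold of minimizers.

Our reduced recursion is a reweighted form of the $p$-norm perceptron (Grove et al., 2001), for which a logarithmic exponent is known to give attribute efficiency (Gentile, 2003). Sun et al. (2022) prove margin maximization for the corresponding mirror descent. The comparison in Appendix B adapts an idea of Ji et al. (2020). The new finding is that Adam, with no change to its update rule, implements this method when the model is deep.

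## 7 Discussion and Future Work

We identified the margin that small-batch Adam maximizes on deep diagonal networks, its dependence on the batch size, and the resulting sample complexity.

**Consequences for the Adam–SGD gap.** Small batches remove the $\ell_\infty$ bias in deep models too, as Baek et al. (2026) anticipated. However, Adam still cancels the scale factors that the layers impose on one another. These factors are absent from a linear model. Theorem 5.2 shows that cancelling them can give an exponential statistical advantage even at batch size one.

**Limitations.** The exact law is proved for scaled sign data and $b=1$. The Gaussian result uses a specific initialization, $\beta_2$ near $1$, and a dimension that is large in terms of $N$. All results about Adam's iterates use independent batches and a small base learning rate, and concern the limit of infinite training time. Random reshuffling, nonlinear networks, and explicit convergence times remain open.

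# Appendix

## A Missing Proofs in Section 2

By a union bound, it suffices to treat one coordinate $k$, which we drop from the notation. Constants $C$ may depend on the data, the initialization, and all hyperparameters except $\eta$. We may assume $\eta\le1/C$. Put $\mathcal F_t=\sigma(B_j:j<t)$ and $\rho_t=(t+2)^{-3/4}$.

By Cauchy–Schwarz, the numerator of $\mathcal U(\xi)$ is at most $\bar U\|\xi\|_\beta$ in absolute value, where
$$\bar U^2=\frac{(1-\beta_1)^2}{(1-\beta_2)(1-\beta_1^2/\beta_2)}.$$
The numerator is linear in $\xi$, so
$$|\mathcal U(\xi)|\le\bar U,\qquad|\mathcal U(\xi')-\mathcal U(\xi)|\le2\bar U\,\frac{\|\xi'-\xi\|_\beta}{\|\xi\|_\beta}.\tag{1}$$

Let $h_t[i]=|\ell'(\langle w_t,z_i\rangle)|\,z_i[k]$. This vector is a positive multiple of $c_t\odot Z_k$. Adam's recursion reads
$$u_{l,t+1}=u_{l,t}+\eta_tU_{l,t},\qquad U_{l,t}=\mathcal U\Big(\big(\mathbf 1_{j\le t}\,\pi_{l,t-j}\,h_{t-j}(B_{t-j})\big)_{j\ge0}\Big).$$
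By (1), every parameter is at most $C(1+\tau_t)$ in absolute value. Since $L(1-a)<1/4$ and $\log|\ell'|$ is $1$-Lipschitz,
$$\eta_t(1+\tau_t)^{L-1}\le C\eta\rho_t,\qquad\left|\log\frac{h_{t+1}[i]}{h_t[i]}\right|\le C\eta\rho_t.\tag{2}$$

### A.1 Freezing the Gradient History

Let $J_t$ be the least $J$ such that every possible batch appears among $B_t,\dots,B_{t-J}$. It has a geometric tail, so some $\lambda=\lambda(N)>0$ satisfies $\mathbb Ee^{4\lambda J_t}<\infty$ for every $b$. Define
$$K_t=e^{\lambda J_t},\qquad\beta^*(N)=e^{-2\lambda}.$$
When $b=1$ or $b<N$, the function $h\mapsto\max_B|h(B)|$ is a norm. Hence the sequence $\xi_j=h(B_{t-j})$ satisfies
$$\|\xi\|_\beta\ge\beta_2^{J_t/2}\|h\|_\infty/C.\tag{3}$$
Fix $\epsilon\in(0,\lambda/2]$ with $\beta_2e^{2\epsilon}\le\sqrt{\beta_2}$.

**Lemma A.1.** *Suppose $|h^{(j)}[i]-h[i]|\le re^{\epsilon j}|h[i]|$ for all $i,j$, and let $\xi'_j=h^{(j)}(B_{t-j})$. Then $|\mathcal U(\xi')-X_t(h)|\le CK_tr$.*

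*Proof.* If $b>1$, then $\|\xi'-\xi\|_\beta\le Cr\|h\|_\infty$ and $\beta_2^{-J_t/2}\le K_t$. The claim follows from (1) and (3).

If $b=1$, then $|\xi'_j-\xi_j|\le re^{\epsilon j}|\xi_j|$. The indices $j\le2J_t$ contribute at most $r^2K_t^2\|\xi\|_\beta^2$ to $\|\xi'-\xi\|_\beta^2$. The remaining indices contribute at most $Cr^2\beta_2^{J_t}\|h\|_\infty^2\le Cr^2\|\xi\|_\beta^2$. Now apply (1). ∎

**Lemma A.2.** *Let $\chi_{l,t}=\min\{1,\ \eta_t/\min_{l'\ne l}|u_{l',t}|\}$, with $\chi_{l,t}=0$ if $L=1$. Then*
$$|U_{l,t}-\operatorname{sign}(\pi_{l,t})X_t(h_t)|\le CK_t(\rho_t+\chi_{l,t}).$$

*Proof.* If $\chi_{l,t}=1$, this follows from (1). Otherwise, divide the gradient history by $\pi_{l,t}$ and set $h^{(j)}=\mathbf 1_{j\le t}(\pi_{l,t-j}/\pi_{l,t})h_{t-j}$.

For $j\le t$ we have $\eta_{t-j}\le(1+j)\eta_t$ and $\rho_{t-j}\le(1+j)\rho_t$. Thus (1) and (2) give
$$\left|\frac{\pi_{l,t-j}}{\pi_{l,t}}-1\right|\le C(1+j)^{2L}\chi_{l,t},\qquad\left|\frac{h_{t-j}[i]}{h_t[i]}-1\right|\le C(1+j)^2e^{C\eta j}\rho_t.$$
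For $j>t$, the relative error is $1\le Ce^{\epsilon j}\rho_t$. So, for small $\eta$, Lemma A.1 applies with $h=h_t$ and $r=C(\rho_t+\chi_{l,t})$. ∎

### A.2 Averaging over Batches

We use the martingale decomposition of Gordin (1969). Fix $h$ and resample the batches before time $t$. If $J_{t+R}\le R/2$, then (1) and (3) show that $X_{t+R}(h)$ changes by at most $C\beta_2^{R/4}$. The complementary event is independent of $\mathcal F_t$ and has exponentially small probability. Therefore, uniformly in $h$ and in the past,
$$\big|\mathbb E[X_{t+R}(h)\mid\mathcal F_t]-F_\beta(h)\big|\le Ce^{-R/C}.$$
It follows that $V_t=\sum_{R\ge0}\big(\mathbb E[X_{t+R}(h)\mid\mathcal F_t]-F_\beta(h)\big)$ is bounded by $C$, and that
$$X_t(h)=F_\beta(h)+\Delta_t+V_t-V_{t+1},\qquad|\Delta_t|\le C,\quad\mathbb E[\Delta_t\mid\mathcal F_t]=0.\tag{4}$$

Split time into consecutive blocks $I=[t_0,t_0+n)$ with $n=\lceil(t_0+2)^{3/8}\rceil$. On each block, use (4) with the $\mathcal F_{t_0}$-measurable vector $h=h_{t_0}$. Within the block, $\rho_t\asymp n^{-2}$. So (2) and Lemma A.1 give
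$$|X_t(h_t)-X_t(h_{t_0})|\le CK_t/n,\qquad|F_\beta(h_t)-F_\beta(h_{t_0})|\le C/n.\tag{5}$$

**Lemma A.3.** *Let $A_t$ be $\mathcal F_t$-measurable, with $|A_t|\le C\eta\rho_t$ and $|A_{t+1}-A_t|\le C\eta\rho_t^2$. Then*
$$\mathbb E\sup_t\Big|\sum_{j<t}A_j\big(X_j(h_j)-F_\beta(h_j)\big)\Big|\le C\eta.$$

*Proof.* The martingale $\sum_jA_j\Delta_j$ contributes at most $C\eta$, by Doob's inequality and $\sum_t\rho_t^2<\infty$.

On a block, or an initial part of one, summation by parts bounds $|\sum_jA_j(V_j-V_{j+1})|$ by $C\eta\rho_{t_0}$. The errors from (5), summed in absolute value over the block, have expectation at most $C\eta\rho_{t_0}$. Finally, the sum of $\rho_{t_0}$ over all blocks is at most $C\sum_t\rho_t^{3/2}<\infty$. ∎

By (2), the lemma applies to $A_t=\eta_t$ and to $A_t=\eta_t\omega_t$.

### A.3 Time Spent Near Zero

**Lemma A.4.** *On a block $I=[t_0,t_0+n)$, put $\mu=F_\beta(h_{t_0})$ and*
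$$Y_t=\frac{s_{t_0}}{\eta_{t_0}}+(t-t_0)\mu+\sum_{j=t_0}^{t-1}\Delta_j\qquad(t_0\le t\le t_0+n).$$
*Then $\mathbb E\sum_{t\in I}(1+Y_t^2)^{-1}\le C\sqrt n$.*

*Proof.* Condition on $\mathcal F_{t_0}$. After reflecting $Y$, we may assume $\mu\ge0$.

The first step is a discrete form of Tanaka's formula. Let $f'=\arctan$, so that $f$ is convex and Lipschitz. The increments of $Y$ are bounded, so Taylor's theorem gives
$$\frac1C\sum_{t\in I}\frac{(Y_{t+1}-Y_t)^2}{1+Y_t^2}\le f(Y_{t_0+n})-f(Y_{t_0})-\mu\sum_{t\in I}f'(Y_t)-\sum_{t\in I}f'(Y_t)\Delta_t.$$
The last sum has mean zero. Let $M$ be the largest absolute partial sum of the $\Delta_j$ in the block, and put $y_j=Y_{t_0}-M+j\mu$. By convexity,
$$\mu f'(Y_{t_0+j})\ge\mu f'(y_j)\ge f(y_j)-f(y_{j-1}).$$
These lower bounds telescope to $f(y_{n-1})-f(y_{-1})$. Since $f$ is Lipschitz, the first three terms on the right of the Taylor bound add up to at most $C(1+M)$. Doob's inequality now yields
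$$\mathbb E\sum_{t\in I}\frac{(Y_{t+1}-Y_t)^2}{1+Y_t^2}\le C\sqrt n.\tag{6}$$

The second step shows that $Y$ cannot stand still. Let $B^*$ maximize $|h_{t_0}(B)|$. Given $\mathcal F_t$, the next $m$ batches all equal $B^*$ with probability $\binom Nb^{-m}$. On this event,
$$\operatorname{sign}(h_{t_0}(B^*))\,X_{t+j}(h_{t_0})\ge1-2\beta_1^{j+1}$$
for every $j<m$ for which the right side is positive. By (4), $|Y_{t+m}-Y_t|\ge m-C\ge1$ for a suitable constant $m$. Consequently, for $t\le t_0+n-m$,
$$\mathbb E\Big[\sum_{j=t}^{t+m-1}\frac{(Y_{j+1}-Y_j)^2}{1+Y_j^2}\ \Big|\ \mathcal F_t\Big]\ge\frac1{C(1+Y_t^2)}.$$
Sum over these $t$ and use (6). The remaining times contribute at most $m$. ∎

### A.4 Proof of Proposition 2.4

**Part (c).** Expanding the product gives $w_{t+1}-w_t=\eta_t\sum_l\pi_{l,t}U_{l,t}+O(\eta\rho_t^2)$. Also,
$$\eta_t|\pi_{l,t}|\chi_{l,t}\le C\eta_t^2(1+\tau_t)^{L-2}\le C\eta\rho_t^2.$$
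Lemma A.2 therefore yields
$$w_{t+1}-w_t=\eta_t\omega_tX_t(h_t)+O(\eta K_t\rho_t^2).$$
Lemma A.3 and Markov's inequality prove (c). For $L=1$, this proves the whole proposition.

**Parts (a) and (b).** Let $L\ge2$, and let $g>0$ be the smallest initial gap. Let $t^*$ be the first time that some gap $u_l-|s|$ is below $g/2$. Put $\chi_t=\min\{1,\eta_t/|s_t|\}$.

For $t<t^*$, we have $\chi_{1,t}\le C\rho_t$, and $\chi_{l,t}=\chi_t$ for $l\ge2$. Thus
$$U_{1,t}=X_t(h_t)+O(K_t\rho_t),\qquad U_{l,t}=\operatorname{sign}(s_t)X_t(h_t)+O\big(K_t(\rho_t+\chi_t)\big).\tag{7}$$
Moreover, $|s_{t+1}|-|s_t|=\eta_t\big(\operatorname{sign}(s_t)U_{1,t}+O(\chi_t)\big)$, because a sign change requires $|s_t|\le\bar U\eta_t$. Up to and including time $t^*$, each gap therefore changes by at most $C\Gamma$, where
$$\Gamma=\sum_{t<t^*}\eta_tK_t(\rho_t+\chi_t).$$

We now bound $\mathbb E\Gamma$. On a block $I$, let $\bar K=\frac1n\sum_{t\in I}K_t\ge1$, and note that $\eta_t/\eta_{t_0}=1+O(1/n)$. By (4), (5), and (7), every $t\in I$ with $t<t^*$ satisfies $|s_t/\eta_{t_0}-Y_t|\le C\bar K$. Hence $\chi_t\le C\bar K(1+Y_t^2)^{-1/2}$. Cauchy–Schwarz, the bound $\mathbb EK_t^4\le C$, and Lemma A.4 give
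$$\mathbb E\sum_{t\in I,\ t<t^*}K_t\chi_t\le C\Big(\mathbb E\sum_{t\in I}K_t^2\bar K^2\Big)^{1/2}n^{1/4}\le Cn^{3/4}.$$
Since $1-a<1/12<3/32$, summing over blocks gives
$$\mathbb E\Gamma\le C\sum_t\eta_t(t+2)^{-3/32}\le C\eta.$$

Take $\delta<g/2$. With probability at least $1-C\eta/\delta$, no gap moves by more than $\delta$ through time $t^*$. Then $t^*=\infty$, which proves (a). Part (b) follows from the first identity in (7), Lemma A.3, and Markov's inequality. ∎

## B Missing Proofs in Section 3

**Proof of Theorem 3.2.** Write $B_{-j}=\{i_j\}$. On scaled sign data, the denominator of $X_0(c\odot Z_k)$ depends on $k$ only through the factor $\sigma_k$. Hence
$$F_\beta(c\odot Z_k)=\frac1{\sigma_k}\sum_i\alpha_i(c)z_i[k],\qquad\alpha_i(c)=\mathbb E\,\frac{(1-\beta_1)\sum_j\beta_1^j\mathbf 1_{i_j=i}\,c[i]}{\|(c[i_j]\nu_{i_j})_j\|_\beta}.$$
The integrand is at most $\bar U/\nu_i$, and its denominator is almost surely positive on the whole simplex. So $\alpha_i$ is continuous, and it vanishes exactly when $c[i]=0$. In particular, $\sum_i\alpha_i(c)$ is bounded away from zero.

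Put $p=1+1/L$ and $q=L+1$, and define
$$\|w\|=\Big(\sum_k\sigma_k|w[k]|^p\Big)^{1/p},\quad\|s\|_*=\Big(\sum_k\sigma_k|s[k]|^q\Big)^{1/q},\quad(w,s)=\sum_k\sigma_kw[k]s[k].$$
Hölder's inequality gives $(w,s)\le\|w\|\|s\|_*$. Let $w^*=\hat w/\|\hat w\|$, and let $\gamma=\min_i\langle w^*,z_i\rangle>0$ be the maximum margin.

**Step 1: growth.** Work on the event of Proposition 2.4 with a fixed $\delta$. Define $\tilde s_t[k]=\sum_{j<t}\eta_jF_\beta(c_j\odot Z_k)$. For every $w$,
$$(w,\tilde s_{t+1}-\tilde s_t)=\eta_t\sum_i\alpha_i(c_t)\langle w,z_i\rangle.\tag{8}$$
Taking $w=w^*$ shows that $\|\tilde s_t\|_*\asymp\tau_t\to\infty$.

Set $v_t=\tilde s_t^{\langle L\rangle}/\|\tilde s_t\|_*^L$. Then $\|v_t\|=1$, $(v_t,\tilde s_t)=\|\tilde s_t\|_*$, and $v_{t+1}-v_t\to0$. Parts (a) and (b) of Proposition 2.4 give
$$w_t=\tilde s_t^{\langle L\rangle}+O(\tau_t^{L-1})=\|\tilde s_t\|_*^L\big(v_t+o(1)\big).\tag{9}$$

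**Step 2: samples with excess margin lose their weight.** We claim that
$$\alpha_i(c_t)\big(\langle v_t,z_i\rangle-\gamma\big)_+\to0\quad\text{for each }i.\tag{10}$$
Consider a subsequence on which $\langle v_t,z_i\rangle\ge\gamma+\varepsilon$ for some $\varepsilon>0$. At each time, some $i'$ has $\langle v_t,z_{i'}\rangle\le\gamma$, by the definition of $\gamma$. Both losses satisfy $\frac12e^{-\max(x,0)}\le|\ell'(x)|\le e^{-x}$. Thus (9) gives
$$c_t[i]\le\frac{c_t[i]}{c_t[i']}\le2\exp\big(-(\varepsilon-o(1))\|\tilde s_t\|_*^L\big)\to0.$$
Uniform continuity of $\alpha_i$ proves (10).

**Step 3: comparison with the optimum.** By (8) and (10),
$$\begin{aligned}\|\tilde s_{t+1}\|_*-\|\tilde s_t\|_*&\le(v_{t+1},\tilde s_{t+1}-\tilde s_t)\\&\le\eta_t\Big(\gamma\sum_i\alpha_i(c_t)+o(1)\Big)\\&\le(w^*,\tilde s_{t+1}-\tilde s_t)+o(\eta_t).\end{aligned}$$
Summing gives $\|\tilde s_t\|_*\le(w^*,\tilde s_t)+o(\tau_t)$. So every limit point $\bar s$ of $\tilde s_t/\|\tilde s_t\|_*$ satisfies $(w^*,\bar s)=1$. Equality in Hölder's inequality forces $\bar s^{\langle L\rangle}=w^*$.

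Hence $v_t\to w^*$. By (9), the direction of $w_t$ converges and every margin $\langle w_t,z_i\rangle$ tends to infinity. ∎

## C Missing Proofs in Section 4

### C.1 Proof of Proposition 4.1

The variance formula for sampling without replacement gives
$$\mathbb E\,h(B)^2=\bar h^2+(1/b-1/N)\hat\sigma^2(h).$$
This quadratic form is positive definite. Scale $h$ so that it equals $1$. The variables $\xi_j=h(B_{-j})$ are then uniformly bounded, so the numerator of $\mathcal U(\xi)$ is bounded and has mean $F(h)$. By Hoeffding's inequality,
$$\Pr\big(|\|\xi\|_\beta^2-1|>x\big)\le2e^{-x^2/(C(1-\beta_2))}.$$
Take $x=(1-\beta_2)^{1/4}$. Since $\bar U=O((1-\beta_2)^{-1/2})$, the exceptional event contributes $o(1)$ to the mean. ∎

### C.2 Stability of Uniform Dual Weights

Let $P=I-\mathbf 1\mathbf 1^\top/N$ and $D(\zeta)=\zeta\odot\nabla F(\zeta)$. The function $F$ is smooth away from zero and homogeneous of degree zero. So $D$ is bounded and $\langle D(\zeta),\mathbf 1\rangle=0$. Moreover, uniformly in $\zeta\ne0$ and for small $e$,
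$$F((\mathbf 1+e)\odot\zeta)=F(\zeta)+\langle D(\zeta),e\rangle+O(\|e\|^2).\tag{11}$$

**Lemma C.1.** *Let $\zeta\sim\mathcal N(0,I_N)$ and $0\le j<N$. Then $\mathbb E[|F(\zeta)|^j\,\zeta D(\zeta)^\top]=\kappa_jP$ with $\kappa_j>0$.*

*Proof.* The matrix commutes with permutations and annihilates $\mathbf 1$, so it is a multiple of $P$. It remains to show that its trace is positive.

Put $S=\sum_i\zeta_i$, $Q=\sum_i\zeta_i^2$, and $\vartheta=(b-1)/(N-1)<1$. Direct calculation gives
$$F=\sqrt{\frac bN}\frac S{\sqrt{(1-\vartheta)Q+\vartheta S^2}},\qquad\sum_i\zeta_i^2\partial_iF=\sqrt{\frac bN}\frac{(1-\vartheta)(Q^2-S\sum_i\zeta_i^3)}{((1-\vartheta)Q+\vartheta S^2)^{3/2}}.\tag{12}$$
The variable $x=S^2/(NQ)$ has law $\mathrm{Beta}(\frac12,\frac{N-1}2)$ and is independent of $Q$. Averaging over the reflection $P\zeta\mapsto-P\zeta$, which preserves $S$ and $Q$, gives
$$\mathbb E\Big[Q^2-S\sum_i\zeta_i^3\ \Big|\ S,Q\Big]=Q^2(1-x)(1-2x).$$
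Let $\psi(x)=(1-\vartheta+\vartheta Nx)^{-(j+3)/2}$, which is nonincreasing. The trace is a positive multiple of
$$\mathbb E\big[x^{j/2}(1-x)(1-2x)\psi(x)\big]\ge\psi(\tfrac12)\,\mathbb E\big[x^{j/2}(1-x)(1-2x)\big].$$
The last expectation is positive, because $\mathrm{Beta}(\frac{j+1}2,\frac{N+1}2)$ has mean below $1/2$ when $j<N$. ∎

### C.3 Proof of Theorem 4.2

In this proof, implicit constants depend only on $N$, $b$, and $L$. Fix a small $\delta>0$. Choose $\beta_2^0$ so that Assumption 2.3 holds and $\sup|F_\beta-F|\le\delta^2$ for $\beta_2\ge\beta_2^0$. Write $F_k=F(Z_k)$, $D_k=D(Z_k)$, and $\phi(s)=s(1+|s|)^{L-1}$.

**Step 1: the data event.** The derivative $\phi'(s)$ is a polynomial in $|s|$ of degree $L-1$ with positive coefficients. Apply the law of large numbers to each coefficient. For large $d\ge1/\delta$, with probability at least $1-\varepsilon$, we have $\frac1d\sum_k\|Z_k\|=O(1)$ and, for all $\tau\ge0$ with $R=1+\tau$,
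$$\begin{aligned}\tfrac1d\textstyle\sum_k\phi(\tau F_k)\,PZ_k&=O(\delta^2R^L),\\ \tfrac1d\textstyle\sum_k\phi'(\tau F_k)\,F_kZ_k&=\mu(\tau)\mathbf 1+O(\delta^2R^{L-1}),\\ \tfrac1d\textstyle\sum_k\phi'(\tau F_k)\,Z_kD_k^\top&=\kappa(\tau)P+O(\delta^2R^{L-1}).\end{aligned}\tag{13}$$
The form of the expectations follows from permutation symmetry. We have $\mu(\tau)\asymp R^{L-1}$ because $F(\zeta)$ has the sign of $\bar\zeta$. We have $\kappa(\tau)\asymp R^{L-1}$ by Lemma C.1, since $L\le N$.

**Step 2: the training event.** Apply Proposition 2.4 with tolerance at most $\delta^2/(1+\max_i\|z_i\|_1)$. From now on, $R=1+\tau_t$. Since $|F|\le1$, we get $|s_t[k]|\le2R$ and
$$w_t[k]=\phi(s_t[k])+O(\delta^2R^L),\qquad\omega_t[k]=\phi'(s_t[k])+O(\delta^2R^{L-1}).\tag{14}$$
Define the vector of margins and its drift by
$$M_t=\sum_kw_t[k]Z_k,\qquad G_t=\sum_k\omega_t[k]F_\beta(c_t\odot Z_k)Z_k.$$
Part (c) of the proposition gives
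$$\Big\|M_t-\sum_{j<t}\eta_jG_j\Big\|_\infty\le\delta^2.\tag{15}$$
For small $\eta$, a single step changes each margin by at most $\delta^2$.

Let $t^*$ be the first time at which two margins differ by more than $\delta$, or some margin is below $-1$. We will show that $t^*=\infty$.

**Step 3: the accumulated imbalance is of second order.** Let $t<t^*$. Then $e_t=Nc_t-\mathbf 1$ is $O(\delta)$. So $E_t=\sum_{j<t}\eta_je_j$ is $O(\delta R)$, and it is orthogonal to $\mathbf 1$. By Proposition 2.4(b) and (11),
$$s_t[k]=\tau_tF_k+\langle D_k,E_t\rangle+O(\delta^2R).$$
On the relevant range, $\phi'$ has Lipschitz constant $O(R^{L-2})$. Expanding $\phi$ and using (13) and (14), we get
$$PM_t/d=\kappa(\tau_t)E_t+O(\delta^2R^L).$$
The left side is $O(\delta/d)=O(\delta^2)$. Hence $E_t=O(\delta^2R)$, and
$$s_t[k]=\tau_tF_k+O(\delta^2R)\quad\text{for all }k.\tag{16}$$

**Step 4: the margins stay balanced.** Combining (11), (13), (14), and (16) gives, for $t<t^*$,
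$$G_t/d=\mu(\tau_t)\mathbf 1+\kappa(\tau_t)e_t+O(\delta^2R^{L-1}).$$
For small $\delta$, every entry of $G_t$ is positive. By (15), all margins are at least $-\delta^2$ through time $t^*$.

On $[-1,\infty)$, the derivative of $\log|\ell'|$ is at most $-1/4$. So if $M_t[i]-M_t[i']\ge\delta/2$, then $e_t[i']-e_t[i]$ is at least a constant multiple of $\delta$. For small $\delta$, this implies $G_t[i]<G_t[i']$.

Suppose $t^*<\infty$. For any pair $i,i'$, consider the last time before $t^*$ at which $M[i]-M[i']<\delta/2$. The next step adds at most $2\delta^2$ to this difference, and all later drifts are negative. By (15), the difference at time $t^*$ is at most $\delta/2+6\delta^2<\delta$. This contradicts the definition of $t^*$.

Thus (16) holds for all $t$, and (14) gives $w_t[k]/\tau_t^L=F_k^{\langle L\rangle}+O(\delta^2)+o(1)$. Since $F_k=T_k/\sqrt{T_k^2+N/b-1}$, choosing $\delta$ small completes the proof. ∎

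### C.4 Proof of Corollary 4.3

Let $r\in\{1+1/L,\infty\}$, with conjugate exponent $r'$. As $d\to\infty$, the function $d^{-1}\|\sum_ic[i]z_i\|_{r'}^{r'}$ converges almost surely, uniformly on the simplex, to a positive multiple of $\|c\|_2^{r'}$. Its minimizers therefore tend to $\mathbf 1/N$. By Lemma E.1 and the law of large numbers, the cosine similarity tends to
$$\frac{\mathbb E\,|F(\zeta)|^L|S|^{r'-1}}{\sqrt{\mathbb E|F(\zeta)|^{2L}\ \mathbb E|S|^{2r'-2}}}.$$

Now let $N\to\infty$. The variable $G=S/\sqrt N$ is standard Gaussian, and $Q/N\to1$ in probability. By (12), $\sqrt{N/b}\,F$ approaches $G$ in probability if $\vartheta\to0$, and approaches $\operatorname{sign}G$ if $\vartheta\to1$. It is bounded by $\sqrt2\max\{1,|S|/\sqrt Q\}$, whose moments are bounded uniformly in $N$. So all moments converge, and the ratio tends to $1$ in the two stated cases. ∎

## D Missing Proofs in Section 5

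By Theorem 3.2, Adam converges in direction to the $\ell_{1+1/L}$-max-margin classifier $w^*$. For a test point $z=yx$, this gives
$$\Pr(\langle w^*,z\rangle<0)\le\liminf_t\operatorname{err}(w_t)\le\limsup_t\operatorname{err}(w_t)\le\operatorname{err}(w^*).$$

### D.1 Proof of Theorem 5.1

**(a)** Since $\|w^\circ\|_{1+1/L}\le1$, the classifier $w^*$ has training margin at least $\gamma$. Let $\varsigma_i$ be independent random signs and $q=L+1$. By the Jensen and Khintchine inequalities, the unit $\ell_{1+1/L}$-ball has Rademacher complexity
$$\mathfrak R_N=\mathbb E\Big\|\frac1N\sum_i\varsigma_ix_i\Big\|_q\le d^{1/q}\sqrt{\frac{q-1}N}.$$
Now apply Lemma E.4.

**(b)** Let $m=2C_0N$, with $C_0$ from Lemma E.2. Take $y$ uniform and $x=yz$, where $z[1]=1$. The other $d-1$ entries of $z$ are copies of $m$ independent uniform signs, each repeated at least $\lfloor(d-1)/m\rfloor\ge d/(2m)$ times.

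By Lemma E.1, $w^*\propto g^{\langle L\rangle}$, where $g=\sum_ic[i]z_i$ and $g[1]=1$. Let $g_1,\dots,g_m$ be the values of $g$ on the $m$ groups. By Lemma E.2, with probability at least $1/2$,
$$\frac1m\sum_jg_j^2\ge\frac{\|c\|_2^2}4\ge\frac1{4N}.$$
For a test point, $\langle g^{\langle L\rangle},z\rangle-1$ is a weighted sum of independent signs. By Jensen's inequality, its variance is at least
$$\Big(\frac d{2m}\Big)^2m\,(4N)^{-L}=\frac{d^2}{2C_0(4N)^{L+1}}.$$
This is at least $8$ when $N\le d^{2/(L+1)}/C$. Lemma E.3 completes the proof. ∎

### D.2 Proof of Theorem 5.2

**(a)** The initialization satisfies Assumption 2.2 almost surely. Apply Theorem 5.1(a) with $\gamma=1$ and $\delta=1/d$, and note that $d^{1/(L+1)}\le e^{1/c_0}$.

**(b)** Gradient flow is $\dot u_l=\pi_l\odot g$, where $g=\frac1N\sum_i|\ell'(\langle w,z_i\rangle)|z_i$. It conserves $u_l^2-u_1^2$. Put
$$\lambda_i(t)=\frac1N\int_0^t|\ell'(\langle w,z_i\rangle)|,\qquad\text{so that}\qquad\int_0^tg=\sum_i\lambda_i(t)z_i.$$

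Call a coordinate $k\ge2$ *fast* if initially $|u_1[k]|\le1$ and $u_l[k]\ge\sqrt{17}$ for all $l\ge2$. Each coordinate is fast with probability at least $e^{-CL}$, independently of the other coordinates and of the data. For small $c_0$, with probability $1-o(1)$ there are at least $\sqrt d\ge C_0N$ fast coordinates.

On a fast coordinate, $u_l=\sqrt{u_1^2+\Lambda_l}$ with constants $\Lambda_l\ge16$. Integrating $g[k]=\dot u_1[k]/\pi_1[k]$ gives, for $L\ge3$,
$$\Big|\int_0^tg[k]\Big|\le\int_{\mathbb R}(u^2+16)^{-(L-1)/2}\,du\le C4^{-L}.$$
Apply Lemma E.2 to the fast columns. It yields $\|\lambda(t)\|_2\le C4^{-L}$, and hence $\|\lambda(t)\|_1\le C2^{L/2}4^{-L}$ for all $t$.

For the first coordinate, let $H=\frac1L\sum_lu_l[1]^2$. With probability $1-o(1)$, $H(0)\le2$. Since $z_i[1]=1$ for all $i$, the AM–GM inequality gives
$$\dot H=2w[1]g[1]\le2H^{L/2}\,\frac d{dt}\|\lambda\|_1.$$
While $H\le4$, its total increase is at most $C2^{L}2^{L/2}4^{-L}=o(1)$. Thus $H\le4$ forever, and $|w[1]|\le2^L$.

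The loss is nonincreasing and $\lambda$ is bounded, so the loss tends to zero. As $w[1]$ is bounded, this forces $\sum_{k\ge2}w[k]^2\to\infty$. Lemma E.3 gives the claim.

**(c)** In Lemma E.1 we have $g[1]=1$, $|g[k]|\le1$, and $r'-1\le1$. So the classifier can be scaled to satisfy $w[1]=1$ and $|w[k]|\ge|g[k]|$. By Lemma E.2,
$$\sum_{k\ge2}w[k]^2\ge\frac{d-1}{4N}\ge8.$$
Apply Lemma E.3. ∎

## E Technical Lemmas

**Lemma E.1 (Margin duality).** *Let the data be separable, and let $r\in(1,\infty]$ have conjugate exponent $r'$. Let $g=\sum_ic[i]z_i$ minimize $\|g\|_{r'}$ over $c\in\Delta^{N-1}$. For $r<\infty$, the $\ell_r$-max-margin classifier is a positive multiple of $g^{\langle r'-1\rangle}$. For $r=\infty$, every max-margin classifier equals $\operatorname{sign}g[k]$ wherever $g[k]\ne0$.*

*Proof.* By the minimax theorem, the maximum margin equals $\|g\|_{r'}$. Any maximizer $w$ therefore has $\langle w,g\rangle\ge\|g\|_{r'}$, which is the equality case of Hölder's inequality. ∎

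**Lemma E.2 (from Vershynin, 2018, Theorem 4.6.1).** *There is an absolute constant $C_0$, which we take to be an integer, with the following property. If $m\ge C_0N$, an $m\times N$ matrix of independent uniform signs has smallest singular value at least $\sqrt m/2$ with probability at least $1-2e^{-m/C_0}$.*

**Lemma E.3.** *Let $W$ be a weighted sum of independent uniform signs, with $\mathbb EW^2>0$ and $\mathbb EW^2\ge8x^2$. Then $\Pr(x+W<0)\ge1/8$.*

*Proof.* We have $\mathbb EW^4\le3(\mathbb EW^2)^2$. The Paley–Zygmund inequality gives $\Pr(|W|>|x|)\ge(7/8)^2/3>1/4$. The claim follows because $W$ is symmetric. ∎

**Lemma E.4 (from Mohri et al., 2018, Theorem 5.8).** *Fix $\gamma>0$ and a class of real-valued predictors with Rademacher complexity $\mathfrak R_N$. With probability at least $1-\delta$, every predictor in the class whose training margin is at least $\gamma$ has error at most $2\mathfrak R_N/\gamma+\sqrt{\log(1/\delta)/(2N)}$.*
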